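# Near-Minimax Subsets for the Real-World Best System under Input Uncertainty with Convex Optimality Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ simulated systems share an input model estimated from limited data, the real-world best often cannot be identified, and one reports a subset that contains it with probability $1-\alpha$. We ask how small this subset can be. We assume that the set of input models under which each system is optimal is known and convex. This covers linear input effects with a normal parameter estimator, and trace-driven simulation with a nonparametric input distribution, when simulation effort is unlimited. For every such problem, the answer is a weighted count of the systems that become optimal when the input model moves by a few standard errors. The count is a lower bound for every valid procedure. We construct procedures that match its worst-case value using $O(\log\log k)$ times as much data, for fixed $\alpha$ and in any input dimension. The match is within a factor $20/\alpha$ in the normal model, and within a constant factor and a fixed power $1+\varepsilon$ in the nonparametric model. In the latter, neither $\log\log k$ nor the excess power can be removed in general. The same count gives the amount of data needed for indifference-zone selection, up to a factor $O(\log\log k)$.

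*Key words:* optimization via simulation under input uncertainty; common input data effect; subset selection; convex hypotheses

## 1. Introduction

A simulation study compares systems under an estimated input model, but the chosen system operates under the true one. More replications do not repair the difference. If no more input data can be collected, then some systems cannot be ruled out, and a screening procedure should retain those and as few others as possible.

Let $\eta_i(F)$ be the mean performance of system $i\in\{1,\ldots,k\}$ under input model $F$, where larger is better and $k\ge2$. We have $m$ observations from the real-world model $F^c$. Song and Nelson (2019) introduced input-output uncertainty comparisons (IOU-C), which yield a subset that asymptotically contains the real-world best with a prescribed probability. They shrink the subset by exploiting the *common-input-data (CID) effect*: a single estimation error drives all $k$ systems. Their work leaves a basic question open. *For a given collection of systems and a given amount of data, how small can a valid subset be?*

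Our starting point is their inventory illustration, in which one policy is discarded because it is optimal at none of the demand rates considered. That argument uses the *optimality region* $C_i$, the set of input models under which system $i$ is best. It suggests counting the regions that lie near a model $G$:

$$N_n(G)=\sum_{i=1}^k\exp\Big\{-n\inf_{F\in C_i}\mathrm{KL}(F\|G)\Big\},\tag{1}$$

where KL is Kullback–Leibler divergence. In a normal model, a region at a distance of $z$ standard errors for a sample of size $n$ contributes $e^{-z^2/2}$. *We show that when the regions are convex, this count determines the smallest worst-case subset, up to a factor $O(\log\log k)$ in the amount of data and the size factors stated below.* This holds even though the data locate a $p$-dimensional parameter only to within about $\sqrt p$ standard errors.

Earlier approaches fall into three groups.

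The first group compares estimated means. It includes Gupta (1965), Chang and Hsu (1992), Corlu and Biller (2013), IOU-C, and its nonparametric version by Gonzalez-Hodar et al. (2025). Zhang et al. (2024) and Kim and Ramdas (2025) treat large $k$, and Shi and Barber (2026) adapt an interval for the winner's mean to the number of plausible winners. The optimality results of Berger (1979) and Kim and Ramdas (2025) let the means vary freely. With a common input model they cannot, and Section 2 shows that pairwise comparisons can then retain a fraction $1-\alpha$ of the systems when a bounded number would do.

The second group estimates $F^c$ and keeps every system that is optimal somewhere in a confidence region. The local entropy theory of Le Cam (1973) and Birgé (1983) describes how small such a region can be. This approach pays for the dimension of the input model, which may be infinite.

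The third group tests convex hypotheses directly and is closest to our work. Two convex sets of distributions can be tested with no dependence on dimension (Le Cam 1986). Goldenshluger et al. (2015) combine such tests to decide among $k$ hypotheses, with a sample size within a factor $O(\log k)$ of optimal. The general bounds of Chen et al. (2024) for convex model classes also leave a gap that can be of order $\log k$.

Our results are finite-sample statements for known convex regions.

1. In the normal model, suppose any valid procedure has expected subset size at most $L$ throughout a confidence-ellipsoid neighborhood of the true parameter. Then ours has expected size at most $20L/\alpha$, using $O(\log\log k)$ times as much data. It solves polynomially many convex programs.
2. In the nonparametric model, suppose any valid procedure has worst-case expected size $L$. Then, for fixed $\alpha$ and $\varepsilon>0$, ours never returns more than $O(L^{1+\varepsilon})$ systems, again using $O(\log\log k)$ times as much data. No smoothness or variance conditions are needed.
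3. Corlu and Biller (2013) and Song et al. (2015) found that the indifference-zone parameter cannot be set below an unknown threshold. We locate the threshold that applies to all procedures, up to a factor $O(\log\log k)$ in the sample size. For testing $k$ convex hypotheses in our two models, this replaces the factor $\log k$ above by $\log\log k$.
4. The factor $\log\log k$ is necessary for the count (1) in the nonparametric model, and convexity cannot be dropped.

Section 2 gives an example. Section 3 sets up the two models and the lower bound. Section 4 presents the procedures, Section 5 their guarantees, and Section 6 the limits of those guarantees. Proofs are in Sections EC.1–EC.5, after the references.

## 2. Illustration

Let $k\ge3$, $\theta\in[-1,1]\times[0,k-1]$ and $\widehat\theta\sim\mathrm N(\theta^c,I/m)$. Fix $0<\zeta\le1/(2k^2)$ and consider the systems

$$\eta_j(\theta)=\zeta j\theta_1+\zeta^2(j\theta_2-j^2/2)\quad(1\le j\le k-2),\qquad \eta_{k-1}(\theta)=\theta_1,\qquad\eta_k(\theta)=-\theta_1.$$

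Every system is uniquely best somewhere; for $j\le k-2$, take $\theta=(0,j)$. Hence none can be discarded in advance.

Let $e_{i\ell}$ be the error in $\eta_i(\widehat\theta)-\eta_\ell(\widehat\theta)$. With exact gradients and no simulation error, IOU-C chooses fixed widths satisfying $\Pr\{e_{i\ell}\ge-w_{i\ell},\ \forall\ell\ne i\}\ge1-\alpha$. It retains $i$ if $\eta_i(\widehat\theta)-\eta_\ell(\widehat\theta)>-w_{i\ell}$ for all $\ell\neq i$.

At $\theta^c=(0,1)$, every true difference is at most $\zeta^2k^2$ in absolute value, while every $e_{i\ell}$ is normal with standard deviation at least $\zeta/\sqrt m$. So each comparison lowers the retention probability below $1-\alpha$ by at most $\zeta k^2\sqrt m$. The expected subset size is therefore at least

$$(1-\alpha)k-\zeta k^4\sqrt m,$$

which is close to $(1-\alpha)k$ for small $\zeta$.

Yet the regions are well spread out. If $j\le k-2$ is best, comparison with the last two systems gives $|\theta_1|\le\zeta^2k^2$. Comparison with systems $j\pm1$, or the range of $\theta_2$ for the end cases, then gives $|\theta_2-j|\le1$. For $n\ge1$ and every $\theta$,

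$$N_n(\theta)\le2+\sum_j e^{-n\{(|\theta_2-j|-1)^+\}^2/2}\le5+\sqrt{2\pi/n}<8.$$

Theorem 1 below gives expected size at most $40/\alpha$ once $m$ is of order $\log\log k$, whatever the value of $\zeta$. Thus the joint distribution of the pairwise errors captures only part of the CID effect. The rest lies in which configurations of means the input model can produce.

## 3. Framework for Subset Procedures

Let $\mathcal P$ be the set of candidate input models. For a margin $\delta$, define

$$C_i=C_i(\delta)=\{F\in\mathcal P:\eta_i(F)-\eta_\ell(F)\ge\delta,\ \forall\ell\ne i\}.$$

The choice $\delta=0$ imposes no configuration on the means, and $\delta>0$ gives an indifference zone. We assume at least one region is nonempty. An empty region contributes zero to (1).

Fix $0<\alpha\le1/2$. A possibly randomized procedure returning $\mathcal S\subseteq\{1,\ldots,k\}$ is *valid* if

$$\Pr\nolimits_F\{i\in\mathcal S\}\ge1-\alpha\qquad\text{for every }i\text{ and every }F\in C_i.$$

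We treat the regions as known, which isolates the limit imposed by the input data. A remark in Section 5 allows for simulation error. Write

$$N_n^*=\sup_{G\in\mathcal P}N_n(G)\ge1,\qquad\Lambda=\max\{1,\lceil\log_2\log_2k\rceil\}.$$

For example, $\Lambda\le5$ whenever $k\le2^{32}$. We consider two settings.

**Assumption 1 (Normal model).** We observe $\widehat\theta\sim\mathrm N(\theta^c,\Sigma/m)$, with $\Sigma$ known and positive definite. The parameter set $\Theta\subseteq\mathbb R^p$ and the regions $C_i\subseteq\Theta$ are closed and convex.

The regions are closed and convex when $\Theta$ is and every $\eta_i$ is affine in $\theta$. This is the working model of Song and Nelson (2019, Section 4), taken to be exact. We change coordinates so that $\Sigma=I$ and identify $\theta$ with $\mathrm N(\theta,I)$. Then $N_n(c)=\sum_i\exp\{-n\,\mathrm{dist}(c,C_i)^2/2\}$.

**Assumption 2 (Nonparametric model).** We observe i.i.d. $X_1,\ldots,X_m\sim F^c$. The members of $\mathcal P$ have densities with respect to a common $\sigma$-finite measure, and $\mathcal P$ and the regions $C_i$ are convex sets of distributions.

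The main example is trace-driven simulation. Suppose one observation supplies all of the real-world input for one replication, such as a full day of arrivals and service requirements, with arbitrary dependence within the day. Then $\eta_i(F)=\int h_i\,dF$, where $h_i(x)$ is the mean output of system $i$ on trace $x$. If $\mathcal P$ is convex and these integrals are finite, the regions are convex *for any simulation logic*.

The lower bound is a standard change-of-measure argument, applied to expected size in the manner of Pratt (1961).

**Proposition 1.** *In either model, every valid procedure satisfies $\mathrm E_G|\mathcal S|\ge N_{2m}(G)/4$ for every $G\in\mathcal P$.*

This bound applies even to a procedure designed for one particular $G$. The difficulty is to approach it without knowing $G$ and without being able to estimate it.

## 4. Computing the Subset

Both procedures keep a score $W_i$ for each system and process the observations in sequence. At each step, every system bets that the next observation will favor its own region. The bets are chosen jointly so that they cancel when weighted by the current scores. Each system is then charged for the gain it could expect if it were best, and all scores are raised to a power $\gamma<1$.

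The best system recovers its charge on average. Because the bets cancel, the total score can stay large only if many systems are charged little, and (1) limits how many are. The power $\gamma$ makes the initial log-total, $\log k$, decay geometrically. This is the source of the factor $\log\log k$.

Several ingredients are familiar. Bets derived from least favorable distributions appear in Goldenshluger et al. (2015) and Grünwald et al. (2024). Sequential mixtures appear in Yang and Barron (1999), and power discounting of model weights in Raftery et al. (2010). Our contribution is to balance all $k$ bets at once and to use discounting to replace $k$ by the local count.

### 4.1. Normal Model

Set

$$\kappa=\sqrt p+\sqrt{2\log(2k/\alpha)},\quad r=\kappa\sqrt{2/m},\quad T=\lceil16\kappa^4\rceil,\quad\tau=\frac m{2T},\quad\gamma=\frac T{T+\Lambda}.$$

**Normal Screening Procedure**

1. Generate i.i.d. $Z_1,\ldots,Z_{2T}\sim\mathrm N(0,I/\tau)$, with average $\bar Z$. Set $X_t=\widehat\theta+Z_t-\bar Z$.
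2. Let $B$ be the closed ball of radius $r$ around the average of $X_{T+1},\ldots,X_{2T}$. Discard every $i$ with $C_i\cap B=\emptyset$, and return $\emptyset$ if none remain. Set $W_i=1$ for the rest.
3. For $t=1,\ldots,T$:

   (a) **(Balance)** With $w_i=W_i/\sum_\ell W_\ell$, find the least-norm solution of
   $$\min\Big\{\sum_iw_i\|\theta_i-c\|^2:\ c\in\mathbb R^p,\ \theta_i\in C_i\cap B\Big\},\tag{2}$$
   and set $u_i=\theta_i-c$.

   (b) **(Update)** Replace each $W_i$ by
   $$\Big[W_i\exp\Big\{\frac\tau2u_i^\top(X_t-c)-\frac{3\tau}8\|u_i\|^2\Big\}\Big]^\gamma.$$
4. Return $\mathcal S=\{i:W_i>\alpha/2\}$.

Problem (2) is convex, and it is solved $O((p+\log(k/\alpha))^2)$ times. The procedure never evaluates $N_n^*$.

### 4.2. Nonparametric Model

The next result takes the place of (2).

**Proposition 2.** *Under Assumption 2, let $n\ge1$ and let $w$ be a probability vector with positive entries. There is a measurable function $x\mapsto(q_1(x),\ldots,q_k(x))$ taking finitely many values, with $q_i>0$ and $\sum_iq_i\le1$, such that*

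$$\sum_ie^{-ng_i}\le2N_n^*,\qquad\text{where }g_i=\inf_{F\in C_i}\mathrm E_F\log\frac{q_i(X)}{w_i}.$$

*Here and below, systems with empty regions are discarded first.*

Fix $\varepsilon>0$ and set

$$R=\Big\lceil\frac{\log(1/\alpha)}{\log(1+\varepsilon)}\Big\rceil,\qquad n=\frac m{2R\Lambda},\qquad\gamma=\frac n{n+1}.$$

**Nonparametric Screening Procedure**

1. Form $R$ disjoint batches of $\lfloor m/R\rfloor$ observations.
2. In each batch, start from $W_i=1$ and do the following for each observation $X$:

   (a) **(Balance)** Obtain $q$ and $g$ from Proposition 2, with $w_i=W_i/\sum_\ell W_\ell$.

   (b) **(Update)** Replace each $W_i$ by $[W_i\,e^{-g_i}q_i(X)/w_i]^\gamma$.
3. At the end of each batch, list the systems with $W_i/\sum_\ell W_\ell\ge(4N_n^*)^{-(1+\varepsilon)}$.
4. Return the union of the $R$ lists.

This procedure uses $N_n^*$, and we make no claim about its running time.

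## 5. Finite-Sample Validity and Near-Optimality

**Theorem 1.** *Under Assumption 1, the Normal Screening Procedure is valid. For every $\theta\in\bigcup_iC_i$,*

$$\mathrm E_\theta|\mathcal S|\le\frac5\alpha\,\sup_{c\in\Theta,\ \|c-\theta\|\le2r}N_{m/(4\Lambda)}(c).$$

*Consequently, if $\mathcal S'$ is any valid procedure with sample size $m'$, and $m=8\Lambda m'$, then*

$$\mathrm E_\theta|\mathcal S|\le\frac{20}\alpha\,\sup_{c\in\Theta,\ \|c-\theta\|\le2r}\mathrm E_c|\mathcal S'|.$$

The competitor $\mathcal S'$ may be tailored to the systems and to the neighborhood of $\theta$. The dimension $p$ affects only the neighborhood over which the supremum is taken. In particular, $\mathrm E_\theta|\mathcal S|\le(5/\alpha)N^*_{m/(4\Lambda)}$ in every dimension.

**Theorem 2.** *Under Assumption 2, if $m\ge2R\Lambda$, then the Nonparametric Screening Procedure is valid, and for every data set*

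$$|\mathcal S|\le R\,\big(4N^*_{m/(2R\Lambda)}\big)^{1+\varepsilon}.$$

*Consequently, if some valid procedure with $m'\ge1$ observations has $\sup_{G\in\mathcal P}\mathrm E_G|\mathcal S'|\le L$, then $m=4R\Lambda m'$ observations give $|\mathcal S|\le R(16L)^{1+\varepsilon}$.*

We next turn to selection. For $\delta>0$, let $m^*(\delta)$ be the least positive integer sample size at which some valid procedure always returns exactly one system. Computing the count from the regions $C_i(\delta)$, define

$$n^*(\delta)=\inf\{n\ge1:N_n^*\le3/2\}.$$

Either quantity may be infinite.

**Theorem 3.** *Under either assumption, for $\delta>0$ and $\alpha\le1/4$,*

$$\frac{n^*(\delta)}{36}\le m^*(\delta)\le K_\alpha\,\Lambda\,n^*(\delta),$$

*where $K_\alpha$ depends only on $\alpha$.*

Thus, with $m$ observations, an indifference zone $\delta$ is unattainable if $n^*(\delta)>36m$ and attainable if $n^*(\delta)\le m/(K_\alpha\Lambda)$. The proofs use no property of the regions beyond the assumptions, so all three theorems apply to arbitrary convex hypotheses in the two models.

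**Remark (simulation error and curvature).** In the normal model, let the $\eta_i$ be arbitrary. Suppose an independent simulation experiment gives affine approximations $\widehat\eta_i$. Suppose also that, with probability at least $1-\alpha_2$, all their pairwise differences are accurate to within $\Delta$ throughout $\Theta$. On that event, the closed convex sets

$$\widehat C_i=\{\theta\in\Theta:\widehat\eta_i(\theta)-\widehat\eta_\ell(\theta)\ge\delta-\Delta,\ \forall\ell\neq i\}$$

satisfy $C_i(\delta)\subseteq\widehat C_i\subseteq C_i(\delta-2\Delta)$. Running the procedure on them gives coverage at least $(1-\alpha)(1-\alpha_2)$. Conditional on that event, the first bound of Theorem 1 holds with the count computed from $C_i(\delta-2\Delta)$.

## 6. Sharpness

**Theorem 4.**

*(a) For all integers $n\ge2$ and $b\ge256$, there is a trace-driven problem satisfying Assumption 2, with $k=2^b$ and $\delta>0$, for which $N_n^*=1$. Yet if $m\le(n/4)\log_2\log_2k$, every valid procedure has $\mathrm E_F|\mathcal S|\ge2^{\sqrt b/2-2}$ for some $F\in\bigcup_iC_i$.*

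*(b) For every $m$ and $k$, there is a trace-driven problem satisfying Assumption 2, with $\delta>0$, for which $N_n^*\le k^{1-n/(4m)}$ for all $0<n\le4m$. Yet every valid procedure with $m$ observations has $\mathrm E_F|\mathcal S|\ge k/4$ for every $F\in\mathcal P$.*

*(c) For every $m$, $k$ and $n>0$, there is a normal problem with compact nonconvex regions for which $N_n^*\le3/2$. Yet every valid procedure has $\mathrm E_\theta|\mathcal S|\ge k/4$ for some $\theta\in\bigcup_iC_i$.*

Part (a) shows that under Assumption 2, the factor $\Lambda$ in the count bounds of Theorems 2 and 3 has the right order. Part (b) shows that taking $\varepsilon=0$ in Theorem 2, with a constant factor in size, would require a data factor of order $\log k$. Part (c) shows that the count does not describe general nonlinear problems.

We do not know whether $\Lambda$ is necessary in the normal model, or when $\delta=0$. Our optimality results also do not cover simulators that make several independent draws from an unknown nonparametric distribution, unless their regions happen to be convex. The constants have not been optimized, and we report no numerical experiments.

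# Electronic Companion: Proofs

Let $H(v)$ be the entropy of a probability vector $v$, in natural logarithms. We use the Gibbs formula

$$\log\sum_ie^{a_i}=\max_v\Big\{H(v)+\sum_iv_ia_i\Big\}.\tag{EC.1}$$

We also use $1+x\ge2^x$ for $0\le x\le1$, and $k^{2^{-\Lambda}}\le2$.

## EC.1. Proof of Proposition 1

Fix $i$ and $F\in C_i$. Let $a=\Pr_F\{i\in\mathcal S\}\ge1/2$ and $b=\Pr_G\{i\in\mathcal S\}$. In both models, the divergence between the two laws of the data is $m\,\mathrm{KL}(F\|G)$. By data processing,

$$m\,\mathrm{KL}(F\|G)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge\frac12\log\frac1b-\log2.$$

Thus $b\ge\frac14e^{-2m\mathrm{KL}(F\|G)}$. Take the supremum over $F\in C_i$ and sum over $i$. ∎

## EC.2. Proof of Theorem 1

Fix $\theta\in\bigcup_iC_i$. The $X_t$ are jointly normal with mean $\theta$, and

$$\mathrm{Cov}(X_s,X_t)=\Big(\frac1m+\frac{\mathbf 1\{s=t\}}\tau-\frac1{2T\tau}\Big)I=\frac{\mathbf 1\{s=t\}}\tau I.$$

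So they are i.i.d. $\mathrm N(\theta,I/\tau)$, and the center of $B$ is $\mathrm N(\theta,2I/m)$. A standard normal vector satisfies $\Pr\{\|Z\|>\sqrt p+x\}\le e^{-x^2/2}$. Hence

$$\Pr\{\theta\notin B\}\le\frac\alpha{2k}.\tag{EC.2}$$

Until the last step, condition on a ball $B$ containing $\theta$. This does not change the law of $X_1,\ldots,X_T$. Let $W_i(t)$ be the score after step $t$, and let $\mathrm E_{t-1}$ denote expectation given $X_1,\ldots,X_{t-1}$ as well.

**Step 1: the balance conditions.** Problem (2) has a solution because the sets $C_i\cap B$ are compact. Its least-norm solution is a measurable function of $w$, being the limit of the solutions with a vanishing quadratic penalty.

Optimality in $c$ gives $c=\sum_iw_i\theta_i\in\Theta\cap B$. Optimality in $\theta_i$ makes $\theta_i$ the projection of $c$ onto $C_i\cap B$. Therefore

$$\sum_iw_iu_i=0,\qquad\|c-\theta\|\le2r,\qquad\mathrm{dist}(c,C_i)\le\|u_i\|\le2r.\tag{EC.3}$$

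If $\theta\in C_i$, the projection inequality $u_i^\top(\theta-\theta_i)\ge0$ also gives

$$u_i^\top(\theta-c)\ge\|u_i\|^2.\tag{EC.4}$$

**Step 2: coverage.** Suppose $\theta\in C_i$, and let $V_i$ be the exponential factor in the update at step $t$. By the normal moment generating function and (EC.4),

$$\mathrm E_{t-1}[V_i^{-1}]=\exp\Big\{-\frac\tau2u_i^\top(\theta-c)+\frac\tau8\|u_i\|^2+\frac{3\tau}8\|u_i\|^2\Big\}\le1.$$

Jensen's inequality gives $\mathrm E[W_i(t)^{-1}]\le(\mathrm E[W_i(t-1)^{-1}])^\gamma$. By induction, $\mathrm E[W_i(T)^{-1}]\le1$. Markov's inequality then gives $\Pr\{W_i(T)\le\alpha/2\}\le\alpha/2$.

**Step 3: the total score.** For every remaining system, write $V_i=A_ie^{-\tau\|u_i\|^2/4}$, where

$$A_i=\exp\Big\{\frac\tau2u_i^\top(X_t-c)-\frac\tau8\|u_i\|^2\Big\}.$$

Then $\mathrm E_{t-1}A_i=e^{z_i}$ with $z_i=\frac\tau2u_i^\top(\theta-c)$. By (EC.3), $\sum_iw_iz_i=0$ and $|z_i|\le2\tau r^2=2\kappa^2/T$. Hoeffding's lemma yields

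$$\mathrm E_{t-1}\sum_iw_iA_i\le e^{2\kappa^4/T^2}\le e^{1/(8T)}.\tag{EC.5}$$

Let $\bar N$ be the supremum in the first bound of the theorem. Taking $c=\theta$ shows that $\bar N\ge1$. Since $\gamma\tau/(1-\gamma)=m/(2\Lambda)$, Hölder's inequality and (EC.3) give

$$\begin{aligned}\sum_iW_i(t)&\le\Big(\sum_iW_i(t-1)A_i\Big)^\gamma\Big(\sum_ie^{-m\|u_i\|^2/(8\Lambda)}\Big)^{1-\gamma}\\&\le\Big(\sum_iW_i(t-1)A_i\Big)^\gamma\bar N^{1-\gamma}.\end{aligned}$$

Put $y_t=\mathrm E\sum_iW_i(t)$. By (EC.5) and Jensen's inequality,

$$y_t\le e^{1/(8T)}\,y_{t-1}^\gamma\,\bar N^{1-\gamma},\qquad y_0\le k.$$

As $T\ge\Lambda$, we have $\gamma^T=(1+\Lambda/T)^{-T}\le2^{-\Lambda}$. Iterating the recursion gives

$$y_T\le e^{1/8}k^{\gamma^T}\bar N^{1-\gamma^T}\le2e^{1/8}\bar N.$$

Every retained system has score above $\alpha/2$. So the conditional expected size is at most $4e^{1/8}\bar N/\alpha$.

**Step 4: removing the conditioning.** By (EC.2), the probability of missing $i$ when $\theta\in C_i$ is at most $\alpha/2+\alpha/(2k)\le\alpha$. Likewise,

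$$\mathrm E_\theta|\mathcal S|\le\frac{4e^{1/8}\bar N}\alpha+\frac\alpha2\le\frac{5\bar N}\alpha.$$

If $m=8\Lambda m'$, then $m/(4\Lambda)=2m'$, and Proposition 1 gives the second bound. ∎

## EC.3. Proofs of Proposition 2 and Theorem 2

We use the following minimax theorem (Fan 1953). Let $\mathcal Q$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. If $\Psi:\mathcal Q\times\mathcal V\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_q\inf_\nu\Psi=\inf_\nu\max_q\Psi$.

**Proof of Proposition 2.** Let $k$ here count the nonempty regions. We may take the dominating measure $\mu$ to be a probability measure. Choose $\xi\in(0,1)$ with $(1-\xi)^{-2n}\le2$, and define

$$\mathcal Q=\Big\{q\in L^2(\mu)^k:\ q_i\ge\xi/k,\ \sum_iq_i\le1\ \text{ a.e.}\Big\}.$$

This set is closed, bounded and convex, so it is weakly compact.

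Let $\mathcal V$ consist of the vectors of measures $\nu=(v_1F_1,\ldots,v_kF_k)$, where $v$ is a probability vector and $F_i\in C_i$. It is convex because each $C_i$ is convex. Set

$$\Psi(q,\nu)=n\sum_i\int\log\frac{q_i}{w_i}\,d\nu_i-H(v).$$

This function is convex in $\nu$ and concave in $q$. The logarithms are uniformly bounded, so dominated convergence along subsequences shows that it is norm-continuous in $q$. Being concave, it is therefore weakly upper semicontinuous.

Given $\nu$, let $G=\sum_iv_iF_i\in\mathcal P$. Choose $q_i=(1-\xi)\,d\nu_i/dG+\xi/k$, setting $d\nu_i/dG=1/k$ where $G$ has zero density. Terms with $v_i=0$ are omitted below. Since $\sum_iv_i\log(v_i/w_i)\ge0$,

$$\begin{aligned}\Psi(q,\nu)&\ge n\log(1-\xi)+n\sum_iv_i\,\mathrm{KL}(F_i\|G)-H(v)\\&\ge n\log(1-\xi)-\log N_n^*,\end{aligned}$$

where the second step is (EC.1).

By the minimax theorem, a single $q\in\mathcal Q$ satisfies this last bound for all $\nu$. For that $q$, another application of (EC.1) gives

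$$\inf_\nu\Psi(q,\nu)=\min_v\Big\{n\sum_iv_ig_i-H(v)\Big\}=-\log\sum_ie^{-ng_i}.$$

Thus $\sum_ie^{-ng_i}\le(1-\xi)^{-n}N_n^*$.

Take a version of $q$ that satisfies the constraints everywhere, and round each coordinate down to an integer power of $1-\xi$. The result takes finitely many values, and each $g_i$ falls by at most $-\log(1-\xi)$. The sum is then at most $(1-\xi)^{-2n}N_n^*\le2N_n^*$. ∎

**Proof of Theorem 2.** Consider one batch, of length $t_0=\lfloor m/R\rfloor$. The hypothesis gives $n\ge1$ and $t_0\ge n\Lambda$. Only finitely many score vectors can occur, so everything below is measurable and integrable.

Let $Y_t=\sum_iW_i(t)$. The update can be written $W_i(t)=[Y_{t-1}q_i(X_t)e^{-g_i}]^\gamma$. Since $\gamma/(1-\gamma)=n$, Hölder's inequality and Proposition 2 give

$$Y_t\le Y_{t-1}^\gamma\Big(\sum_iq_i(X_t)\Big)^\gamma\Big(\sum_ie^{-ng_i}\Big)^{1-\gamma}\le Y_{t-1}^\gamma(2N_n^*)^{1-\gamma}.$$

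Also $\gamma^{t_0}\le2^{-t_0/n}\le2^{-\Lambda}$. So for every data set,

$$Y_{t_0}\le k^{2^{-\Lambda}}\cdot2N_n^*\le4N_n^*.$$

Now let $F\in C_i$. The definition of $g_i$ gives $\mathrm E_F\log W_i(t)\ge\gamma\,\mathrm E_F\log W_i(t-1)$. Hence $\mathrm E_F\log W_i(t_0)\ge0$, and

$$\mathrm E_F\log\frac{Y_{t_0}}{W_i(t_0)}\le\log(4N_n^*).$$

The logarithm on the left is nonnegative. By Markov's inequality, this batch's list omits $i$ with probability at most $1/(1+\varepsilon)$. The batches are independent, so all $R$ lists omit $i$ with probability at most $(1+\varepsilon)^{-R}\le\alpha$.

The normalized scores sum to one, so each list has at most $(4N_n^*)^{1+\varepsilon}$ members. This proves the size bound. Finally, if $m=4R\Lambda m'$, then $n=2m'$, and Proposition 1 gives $N_n^*\le4L$. ∎

## EC.4. Proof of Theorem 3

For distributions with densities $f$ and $f'$, let $\rho(F,F')=\int\sqrt{ff'}$ and $d_H^2=1-\rho$. The function $d_H$ is a metric, and $\mathrm{KL}\ge2d_H^2$. The total variation distance between the $m$-fold products is at most $\sqrt{1-\rho^{2m}}$.

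**Lower bound.** Suppose a valid procedure with $m$ observations always returns one system. Proposition 1 gives $N_{2m}^*\le4$.

If $F$ and $F'$ lie in different regions, the laws of their data are at total variation distance at least $1-2\alpha\ge1/2$. Therefore

$$\tfrac14\le1-\rho^{2m}\le2m\,d_H^2(F,F').$$

Fix $G\in\mathcal P$. By the triangle inequality, all regions but at most one satisfy $\inf_{F\in C_i}d_H^2(F,G)\ge1/(32m)$. For these regions, $\inf_{F\in C_i}\mathrm{KL}(F\|G)\ge1/(16m)$. It follows that

$$N_{36m}(G)\le1+e^{-34/16}N_{2m}(G)\le1+4e^{-34/16}<\tfrac32.$$

Hence $n^*\le36m$.

**Upper bound.** Assume $n^*<\infty$ and put $n=2n^*$, so that $N_n^*\le3/2$. We first show that for $F$ and $F'$ in different regions,

$$\rho(F,F')\le e^{-1/(7n)}.\tag{EC.6}$$

Under Assumption 1, let $d$ be the distance between the two parameters, so that $\rho=e^{-d^2/8}$. Evaluating the count at their midpoint gives $2e^{-nd^2/8}\le3/2$, which implies (EC.6).

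Under Assumption 2, take $G=(F+F')/2$. Bounding each KL divergence by the corresponding $\chi^2$ divergence gives

$$\mathrm{KL}(F\|G)+\mathrm{KL}(F'\|G)\le\int\frac{(f-f')^2}{f+f'}\le4d_H^2(F,F').$$

Thus $3/2\ge N_n(G)\ge2e^{-2nd_H^2}$. So $d_H^2\ge\log(4/3)/(2n)\ge1/(7n)$, and (EC.6) follows.

Next, any two regions can be tested against each other from $t$ observations with both error probabilities at most $e^{-t/(7n)}$. Under Assumption 1, use a hyperplane midway between the two convex sets. Under Assumption 2, use the following result (Le Cam 1986, Section 16.4): if two convex dominated families have all pairwise affinities at most $\rho$, then some test based on $t$ i.i.d. observations has both error probabilities at most $\rho^t$.

Now split the data into two independent parts. In the normal model, the construction in Step 1 of the procedure supplies such a split.

On the first part, screen at level $\alpha/3$, using Theorem 1 or Theorem 2 with $\varepsilon=1$. With $O_\alpha(\Lambda n)$ observations, the expected subset size is at most a constant $L_\alpha$. By Markov's inequality, with probability at least $1-2\alpha/3$ the subset contains the best system and has at most $3L_\alpha/\alpha$ members.

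On the second part, test every pair of survivors using $t=\lceil7n\log(9L_\alpha/\alpha^2)\rceil$ observations. Return the survivor that wins all its tests, or an arbitrary system if there is none. On the event just described, the best system loses a test with conditional probability at most $\alpha/3$. The procedure is therefore valid, and it uses $O_\alpha(\Lambda n^*)$ observations. ∎

## EC.5. Proof of Theorem 4

**(a)** Index the systems by strings $i\in\{0,1\}^b$. Under $F_i$, an observation reveals each bit of $i$ independently with probability $1/n$ and erases the others. Let $\mathcal P$ be the convex hull of the $F_i$. Let $h_i(x)$ indicate that $x$ is consistent with $i$, and take $\delta=1/n$.

Then $\eta_i(F_j)=(1-1/n)^{d(i,j)}$, where $d$ is Hamming distance, so $F_i\in C_i$. If $i'$ differs from $i$ in one bit, then $\eta_i(F_j)-\eta_{i'}(F_j)\le1/n$, with equality only for $j=i$. Hence $C_i=\{F_i\}$.

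Let $J$ have law $v$, let $X\sim F_J$, and let $A$ be the set of revealed positions. For every $G$, the sum $\sum_iv_i\mathrm{KL}(F_i\|G)$ is at least the mutual information between $J$ and $X$. By the chain rule, that information is

$$\mathrm E_AH(J_A)\ge\mathrm E_A\sum_{s\in A}H(J_s\mid J_1,\ldots,J_{s-1})=\frac{H(v)}n.$$

By (EC.1), $N_n^*=1$.

Now take $J$ uniform and draw $m$ observations from $F_J$. The number $U$ of bits never revealed is binomial, with mean

$$b(1-1/n)^m\ge b\,4^{-m/n}\ge\sqrt b\ge16.$$

Chebyshev's inequality gives $\Pr\{U<\sqrt b/2\}\le1/4$. Given the data, $J$ is uniform on $2^U$ strings. Validity therefore implies

$$\tfrac12\le\Pr\{J\in\mathcal S\}\le\tfrac14+2^{-\sqrt b/2}\,\mathrm E|\mathcal S|.$$

The claimed bound holds on average over $J$, and hence for some $F_j$.

**(b)** Let $a=1/(4m)$, and let $\mathcal P$ consist of the distributions on $\{0,1,\ldots,k\}$ with mass $1-a$ at $0$. Take $h_i(x)=\mathbf 1\{x=i\}$ and $\delta=a$. Then $C_i=\{F_i\}$, where $F_i$ has mass $a$ at $i$.

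For $J\sim v$ and $X\sim F_J$, the mutual information is $aH(v)$. As in (a), this gives $N_n^*\le k^{1-na}$ for $na\le1$.

The event $E$ that all observations equal zero has the same probability under every $F\in\mathcal P$, and this probability is at least $3/4$. Validity under $F_i$ gives $\Pr(\{i\in\mathcal S\}\cap E)\ge1/4$. This probability also does not depend on $F$. Summing over $i$ gives $\mathrm E_F|\mathcal S|\ge k/4$.

**(c)** Let $\Theta=\mathbb R^{ks}$, divided into $k$ blocks of $s$ coordinates. Let $C_i$ consist of the vectors supported on block $i$ with norm $a$, where $a^2=4\log(2k)/n$. These are the regions for $\eta_i=\mathbf 1_{C_i}$ and $\delta=1$.

Different regions are at distance $\sqrt2\,a$. So any point is at distance at least $a/\sqrt2$ from all but at most one of them, and

$$N_n^*\le1+ke^{-na^2/4}=\tfrac32.$$

Let $Q_i$ be the law of $\widehat\theta$ when $\theta$ is uniform on $C_i$, and let $Q_0=\mathrm N(0,I/m)$. For independent uniform $\theta,\theta'\in C_i$,

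$$\chi^2(Q_i\|Q_0)=\mathrm E\,e^{m\theta^\top\theta'}-1.$$

The inner product is bounded by $a^2$ and has mean zero and variance $a^4/s$. So this divergence tends to zero as $s\to\infty$.

Choose $s$ so that every $Q_i$ is within $1/8$ of $Q_0$ in total variation. Validity gives $Q_i\{i\in\mathcal S\}\ge1/2$, and hence $Q_1\{i\in\mathcal S\}\ge1/4$ for every $i$. Summing over $i$ shows that $\mathrm E_\theta|\mathcal S|\ge k/4$ for some $\theta\in C_1$. ∎
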